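\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[ruled,noend]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tilt}{\textnormal{\textsc{Tilt}}}
\newcommand{\Gauss}{\textnormal{\textsc{Gauss}}}
\newcommand{\Point}{\textnormal{\textsc{Point}}}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Linear parallel speed-up for gradient-free sampling of non-smooth log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

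\begin{abstract}
Multiproposal Markov chain Monte Carlo algorithms evaluate $K$ candidates in parallel and keep one. With random walk candidates and well-conditioned log-concave targets, their gain is known to be at most poly-logarithmic. We show that a gain linear in $K$ is possible, without gradients, smoothness or a warm start, if each worker accepts its own Gaussian candidates and these are averaged into a momentum.
First, we consider densities on $\R^d$ proportional to $\exp\{-f(x)-m\|x\|^2/2\}$, with $f$ convex and $G$-Lipschitz. With $\tau=\max(1,G^2/m)$, our sampler reaches total variation error $\eps$ in $\tau/K+\sqrt{\tau}$ rounds on $K$ workers, up to powers of $\log(e\tau/\eps)$ and with no dependence on $d$. The same holds if $f$ is only available through random $G$-Lipschitz summands. For $K\le\sqrt\tau$ this is worst-case optimal up to logarithms, provided that $d\ge\tau$ or that the evaluations are subsampled.
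Secondly, we extend the upper bound, with other values of $\tau$, to constrained and general log-concave targets, given a ball on which the density is not too small. For example, a standard Gaussian restricted to a convex set containing the unit ball is sampled from scratch in $d^2/K+d$ rounds, up to logarithms.
\end{abstract}

\section{Introduction}

Running $K$ independent Markov chains on $K$ workers produces more samples, but it does not shorten the burn-in. To do that, the workers must cooperate within each iteration. The best known way to arrange this is multiproposal Markov chain Monte Carlo (MP-MCMC), where the target is evaluated at $K$ candidates and one of them is selected \citep{liu2000,tjelmeland2004,calderhead2014}. \citet{pozza2025} proved that, for smooth and well-conditioned log-concave targets and Gaussian random walk candidates, no reversible selection rule gains more than a poly-logarithmic factor. They concluded that larger gains have to be sought outside this framework. This leaves open how much $K$ parallel evaluations of a log-concave density can shorten the burn-in.

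Polynomial gains have since been obtained by Picard iterations \citep{grazzi2025} and by gradient-based moves on random slices \citep{pozza2026}. Both analyses assume that the log-density has a Lipschitz gradient, so that information collected at one point remains valid for many steps. That assumption fails in several of the situations where gradient-free methods are used, such as hard constraints and losses with kinks. There, the gradient can change by an amount comparable to its norm within a single random walk step.

We show that smoothness is not needed for a linear gain. Our main result (Theorem \ref{thm:main}) concerns a Gaussian prior with precision $m$ combined with a convex $G$-Lipschitz negative log-likelihood. The serial cost of sampling such a target is $\tau=\max(1,G^2/m)$ evaluations, up to logarithms \citep{gopi2022}. We prove that on $K$ workers
\[
\frac{\tau}{K}+\sqrt{\tau}
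\]
rounds suffice, again up to logarithms. The sampler needs no warm start, the bound does not involve the dimension, and each evaluation may use a single random data point. For $K\le\sqrt\tau$ no algorithm does better in the worst case, provided that the dimension is at least $\tau$ or the evaluations are subsampled (Proposition \ref{prop:lower}). In dimension at least $\tau$, multiproposal chains with target-independent candidates need order $\tau/\log(K+1)$ iterations on the same class. Corollaries \ref{cor:constrained} and \ref{cor:general} remove the Lipschitz condition and the Gaussian prior, assuming instead that a ball of non-negligible density and the scale of the target are known. They include the smooth, strongly log-concave targets on $\R^d$ studied by \citet{pozza2025}, when the mode is known.

The construction replaces selection by averaging. Each worker accepts or rejects Gaussian candidates in such a way that the accepted vector is again Gaussian, with mean equal to a force. The average of many such vectors is that force plus a small Gaussian noise, which is what drives a kinetic Langevin diffusion with small friction. The difficulty is that the force must be computed along a trajectory that depends on the force itself, and no worker ever learns a gradient. We resolve it by never computing the trajectory. The algorithm stores a different path, which receives the force with a delay. The exact diffusion is a hidden function of that path, and the workers sample around it through a subcritical recursion. This gives a simulation result with no time discretisation, which does not require convexity (Theorem \ref{thm:sim}). Convexity enters only through the accelerated entropy decay of \citet{lu2026}. Appendix \ref{sec:overview} discusses earlier work and the origin of the tools we use, and Appendix \ref{sec:proofs} contains the proofs.

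\section{A sampler based on averaged proposals}\label{sec:algo}

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $\I_d$ is the identity matrix. We consider targets of the form
\begin{equation}\label{eq:target}
\pi(dx)\propto\exp\{-f(x)-m\|x\|^2/2\}\,dx,\qquad x\in\R^d,\quad m>0.
\end{equation}

\begin{assumption}\label{ass:lip}
The function $f$ is convex and $f(x)=E\{f_\omega(x)\}$, where $\omega$ is a random index and every $f_\omega:\R^d\to\R$ is $G$-Lipschitz.
\end{assumption}

A \emph{query} specifies two points $x,x'$ and returns $f_\omega(x)$ and $f_\omega(x')$ for a fresh draw of $\omega$. Evaluations are called \emph{exact} if $f_\omega=f$, and \emph{subsampled} in the general case. In one \emph{round}, each of $K$ workers makes at most one query. An algorithm knows $d$, $G$ and $m$, and learns about $f$ only through queries. As in \citet{pozza2025,pozza2026}, we count evaluations of the target and ignore communication.

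\begin{example}[Regression with a Lipschitz loss]\label{ex:reg}
Let $f(x)=\sum_{i=1}^n l_i(b_i^\top x)$ with each $l_i$ convex and $1$-Lipschitz. This covers the logistic, hinge and quantile losses. If $\mathbf B$ is the matrix with rows $b_i^\top$, Assumption \ref{ass:lip} holds with exact evaluations and $G=\sqrt n\,\|\mathbf B\|_{\mathrm{op}}$. It also holds with $\omega$ uniform on $\{1,\dots,n\}$, $f_\omega(x)=n\,l_\omega(b_\omega^\top x)$ and $G=n\max_i\|b_i\|$.
\end{example}

\subsection{The smoothed target and its dynamics}\label{sec:smooth}

Increasing $G$ if necessary, assume that $\tau=G^2/m\ge1$. Fix a small $\ell>0$ and measure lengths in units of $\ell/G$. Every $f_\omega$ is then $\ell$-Lipschitz, and the prior variance is $\tau/\ell^2$. We use these units in the rest of Section \ref{sec:algo} and in Theorem \ref{thm:sim}. Define $\lambda$ by $\lambda^{-1}+1=\tau/\ell^2$ and, with $Z\sim N(0,\I_d)$, let
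\begin{equation}\label{eq:smooth}
\begin{gathered}
F(y)=-\log E\{e^{-f(y+Z)}\},\qquad \nu(dy)\propto e^{-F(y)-\lambda\|y\|^2/2}\,dy,\\
\pi_y(dx)\propto e^{-f(x)-\|x-y\|^2/2}\,dx .
\end{gathered}
\end{equation}
If $Y\sim\nu$ and $X\mid Y\sim\pi_Y$, then $X\sim\pi$. Moreover $\nabla F(y)=\int\nabla f\,d\pi_y$; see Lemma \ref{lem:smooth}. To sample $\nu$ we use the kinetic Langevin diffusion
\begin{equation}\label{eq:uld}
dY_t=V_t\,dt,\qquad dV_t=-\{\lambda Y_t+\gamma V_t+\nabla F(Y_t)\}\,dt+\sqrt{2\gamma}\,dB_t,\qquad \gamma=\frac1{2M},
\end{equation}
whose invariant law is $\nu\otimes N(0,\I_d)$. The integer $M$ will be the number of vectors averaged in each iteration.

\subsection{A visible path and a hidden path}\label{sec:paths}

The algorithm builds a continuous input $W$ with $W_0=0$, one unit of time per iteration. It stores the \emph{visible path} $\hat Y$, which solves the linear system
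\begin{equation}\label{eq:visible}
d\hat Y_t=\hat V_t\,dt,\qquad d\hat V_t=-(\lambda\hat Y_t+\gamma\hat V_t)\,dt+dW_t .
\end{equation}
The force that acts on the diffusion during one unit interval will be delivered to the visible path during the next two. It is split between them so that its effect on both position and velocity is eventually reproduced exactly. To define the split, let
\[
\mathbf D=\begin{pmatrix}0&1\\-\lambda&-\gamma\end{pmatrix},\qquad \mathbf e=\begin{pmatrix}0\\1\end{pmatrix},\qquad g(t)=(1,0)\,e^{t\mathbf D}\mathbf e ,
\]
and for $w\in[0,1]$ let $p_1(w),p_2(w)$ solve the two linear equations
\begin{equation}\label{eq:split}
e^{-w\mathbf D}\mathbf e+p_1(w)\int_1^2e^{-s\mathbf D}\mathbf e\,ds+p_2(w)\int_2^3e^{-s\mathbf D}\mathbf e\,ds=0 .
\end{equation}
When $\lambda=\gamma=0$, the solution is $p_1(w)=w-5/2$ and $p_2(w)=3/2-w$. For $j=0,1,\dots$ and $t,u\ge0$, define the scalar functions
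\begin{align}
\alpha_j(u)&=\sum_{i=1}^2p_i(u-\lfloor u\rfloor)\,\mathbf 1(\lfloor u\rfloor=j-i),\label{eq:alpha}\\
k_t(u)&=-\mathbf 1(u<t)\Big\{g(t-u)+\int_u^tg(t-s)\,\alpha_{\lfloor s\rfloor}(u)\,ds\Big\}.\label{eq:k}
\end{align}
They do not depend on $f$. The \emph{hidden path} $Y$ and the \emph{delayed forces} $a_j$ associated with $\hat Y$ are defined by
\begin{equation}\label{eq:hidden}
Y_t=\hat Y_t+\int_0^tk_t(u)\nabla F(Y_u)\,du,\qquad a_j=\int_0^j\alpha_j(u)\nabla F(Y_u)\,du .
\end{equation}
Lemma \ref{lem:hidden} shows that if $W$ has drift $a_j$ and noise variance $1/M$ on each interval $[j,j+1]$, then the hidden path solves \eqref{eq:uld} exactly. It also shows that $\int|k_t|\le27$ for all $t$, so the two paths never move far apart.

\subsection{The algorithm}

Neither $Y_t$ nor $a_j$ is ever computed. We only need Gaussian vectors centred at them, and these can be obtained by rejection. Let $\beta=1/16$ and write $[A]=\max\{-\beta,\min(A,\beta)\}$.

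\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Tilt$}\label{alg:tilt}
\KwIn{a routine that draws a candidate $z$, and a routine that draws a real score $A$ given $z$}
\Repeat{$z$ is accepted}{
Draw a candidate $z$ and $J\sim\mathrm{Poisson}(2\beta)$\;
Draw independent scores $A_1,\dots,A_J$ given $z$\;
Accept $z$ with probability $\prod_{i=1}^J(\beta+[A_i])/(2\beta)$\;
}
\Return{$z$}
\end{algorithm}

Given the visible path on $[0,j]$, we define two routines that call each other. Every call uses fresh randomness, and $\eta=d^{-1}\exp(-1/\ell^2)$.

\begin{enumerate}
\item[(i)] $\Gauss(\phi)$, for a function $\phi$ on $[0,j]$ with $\|\phi\|_1\le27$, aims at $N(\int\phi(u)\nabla F(Y_u)\,du,\ \I_d)$. It runs $\Tilt$ with candidates $z\sim N(0,\I_d)$. To produce a score, it draws $u$ with density $|\phi|/\|\phi\|_1$, sets $X=\Point(u)$, and makes one query to compute
\begin{equation}\label{eq:score}
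A=\|\phi\|_1\,\mathrm{sign}\{\phi(u)\}\,\frac{f_\omega(X+\eta z)-f_\omega(X-\eta z)}{2\eta}.
\end{equation}
If $\|\phi\|_1=0$, it returns its first candidate.

\item[(ii)] $\Point(t)$, for $t\le j$, aims at $\pi_{Y_t}$. It first draws a reference point $X'=\hat Y_t+\Gauss(k_t)$. It then runs $\Tilt$ with candidates $z=\hat Y_t+\Gauss(k_t)$ and scores $A=f_\omega(X')-f_\omega(z)$.
\end{enumerate}
A trial with $J=0$ is accepted without computing any score. This happens often enough for the recursion to terminate quickly (Lemma \ref{lem:cost}).

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Averaged-proposal sampler}\label{alg:main}
\KwIn{positive integers $M$ and $T$}
Draw $\hat Y_0\sim N(0,\lambda^{-1}\I_d)$ and $\hat V_0\sim N(0,\I_d)$ independently\;
\For{$j=0,\dots,T-1$}{
Obtain $\xi_1,\dots,\xi_M$ from $M$ calls of $\Gauss(\alpha_j)$, shared evenly among the workers\;
Set $\bar\xi_j=M^{-1}\sum_{i=1}^M\xi_i$ and draw a standard Brownian bridge $(B^j_s)_{s\in[0,1]}$\;
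Set $W_{j+s}=W_j+s\bar\xi_j+M^{-1/2}B^j_s$ for $s\in[0,1]$, and extend $(\hat Y,\hat V)$ by \eqref{eq:visible}\;
}
\Return{$\Point(T)$}
\end{algorithm}

The bridges need not be generated in full. The routines read $\hat Y$ at finitely many times, and each value is an affine function of the bridges. It can therefore be drawn on request from its Gaussian law given the values already revealed, which involves no query.

\section{Bounds on the number of parallel rounds}

\subsection{A general simulation result}

Our first result says that Algorithm \ref{alg:main} follows the diffusion up to an error that is exponentially small in $1/\ell^2$. It does not use convexity.

\begin{theorem}\label{thm:sim}
There is a universal $c_0>0$ with the following property. Let $f=E(f_\omega)$ with every $f_\omega$ $\ell$-Lipschitz, and suppose that $\ell$, $\lambda$ and $1/M$ lie in $(0,c_0]$. Let $(Y,V)$ solve \eqref{eq:uld} with initial law $N(0,\lambda^{-1}\I_d)\otimes N(0,\I_d)$, and let $X\mid Y_T\sim\pi_{Y_T}$. Then:
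\begin{enumerate}
\item[(i)] the law of the output of Algorithm \ref{alg:main} is within total variation distance $C(MT+1)e^{-c/\ell^2}$ of the law of $X$;
\item[(ii)] for every $v\ge1$, with probability at least $1-(MT+1)e^{-v}$, the algorithm stops within $CT(M/K+v)$ rounds on $K$ workers.
\end{enumerate}
\end{theorem}

Additional workers thus allow a smaller friction $\gamma=1/(2M)$ at the same cost per unit of time. For convex potentials, the relaxation time of \eqref{eq:uld} is at most of order $\gamma/\lambda$ as long as $\gamma\ge\sqrt\lambda$ \citep{cao2023}. This is the source of the linear gain, and it explains why the gain of this method stops at $M$ of order $\lambda^{-1/2}$.

\subsection{Linear speed-up under log-concavity}

\begin{theorem}\label{thm:main}
Let $\pi$ be as in \eqref{eq:target} and let Assumption \ref{ass:lip} hold. Let $\tau=\max(1,G^2/m)$, $\eps\in(0,1)$ and $\Lambda=\log(e\tau/\eps)$. There is a choice of $\ell$, $M$ and $T$, depending only on $\tau$ and $\eps$, such that the following holds for all $d,K\ge1$. Algorithm \ref{alg:main}, run on $K$ workers and stopped after at most
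\begin{equation}\label{eq:rounds}
C\Big(\frac{\tau}{K}\,\Lambda^2+\sqrt\tau\,\Lambda^{5/2}\Big)
\end{equation}
rounds, returns a point whose law is within total variation distance $\eps$ of $\pi$.
\end{theorem}

The bound covers the whole run, including burn-in, and the mode of $\pi$ need not be known. The next proposition shows that the first term cannot be improved beyond logarithms. It also shows that selection alone does not come close. Its proof is elementary, and a lower bound of the same type as (ii) was given by \citet{gopi2022}.

\begin{proposition}\label{prop:lower}
Let $\tau=G^2/m\ge C$. Consider an algorithm that has total variation error at most $1/10$ on every target satisfying Assumption \ref{ass:lip}.
\begin{enumerate}
\item[(i)] If $d\ge\tau$, it needs at least $c\tau/K$ rounds in the worst case, even with exact evaluations.
\item[(ii)] With subsampled evaluations, the same bound holds for every $d\ge1$.
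\item[(iii)] Suppose that $d\ge\tau$ and that the algorithm is a multiproposal chain, which at each iteration either stays still or moves to one of $K$ candidates. If its initial law and its candidate kernel do not depend on $f$, it needs at least $c\tau/\log(K+1)$ iterations in the worst case, whatever the selection rule.
\end{enumerate}
\end{proposition}

In the settings of (i) and (ii), the worst-case number of rounds is therefore $\tau/K$ up to logarithms, for all $K\le\sqrt\tau$. As an illustration, take Example \ref{ex:reg} with exact evaluations, $n=d$, standard Gaussian covariates and $m$ of order $d$. This is the regime of the logistic regression experiment in \citet{pozza2025}. Then $\tau$ is of order $d$ with high probability, and Theorem \ref{thm:main} gives $d/K+\sqrt d$ rounds up to logarithms. The bound is unchanged for the hinge or quantile loss.

\begin{remark}[Related results]
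For $K=1$, Theorem \ref{thm:main} recovers the bound of \citet{gopi2022} up to logarithms. Their algorithm performs its roughly $\tau$ iterations one after the other. For smooth targets, \citet{grazzi2025} obtain a linear gain over random walk Metropolis with up to about $\sqrt d$ workers, and \citet{pozza2026} obtain a polynomial gain with up to $d$ workers. We are not aware of an earlier sampler for the class in Assumption \ref{ass:lip} that uses about $\tau$ queries in total and polynomially fewer than $\tau$ rounds in every dimension.
\end{remark}

\subsection{Constrained and general log-concave targets}

We now allow $f$ to be arbitrarily steep, or infinite. Some normalisation is then needed, since otherwise the support could not be found. We use one that is customary in this setting \citep[see, e.g.,][]{kook2025}.

\begin{assumption}\label{ass:ball}
The function $f:\R^d\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and is evaluated exactly. For a known $r>0$, we have $f(x)\le\inf f+10d$ whenever $\|x\|\le r$.
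\end{assumption}

In the next two results, $\tilde O$ hides a universal constant and a universal power of $\log(ed\tau/\eps)$.

\begin{corollary}\label{cor:constrained}
Let $\pi$ be as in \eqref{eq:target}, let Assumption \ref{ass:ball} hold, and put $\tau=1+d^2/(mr^2)$. For all $K\ge1$ and $\eps\in(0,1)$, one can sample $\pi$ with total variation error $\eps$ in $\tilde O(\tau/K+\sqrt\tau)$ rounds, without a warm start.
\end{corollary}

For a standard Gaussian restricted to a closed convex set containing the unit ball, this gives $\tilde O(d^2/K+d)$ rounds of membership tests. Next, let $\pi\propto e^{-U}$ on $\R^d$, with $U$ $m$-convex, $L$-smooth and minimised at the origin. Then $f=U-m\|\cdot\|^2/2$ satisfies Assumption \ref{ass:ball} with $r^2=20d/L$. With $\kappa=L/m$, the number of rounds is $\tilde O(\kappa d/K+\sqrt{\kappa d})$. For the same targets, \citet[Theorem 3]{pozza2025} show that the relaxation time of reversible random walk MP-MCMC is at least of order $d/\{\kappa\log^2(Kd)\}$.

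\begin{corollary}\label{cor:general}
Let $\pi\propto e^{-f}$ be a probability density, with $f$ satisfying Assumption \ref{ass:ball}. Suppose that $E_\pi\|X\|^2\le R^2$ and $\mathrm{Cov}_\pi(X)\preceq\sigma^2\I_d$ for known $\sigma\le R$, and put $\tau=1+d^2R\sigma/r^2$. For all $K\ge1$ and $\eps\in(0,1)$, one can sample $\pi$ with total variation error $\eps$ in $\tilde O(\tau/K+\sqrt\tau)$ rounds, without a warm start. In particular, $\tilde O(d^{5/2}/K+d^{5/4})$ rounds suffice for every upper semicontinuous log-concave density with mean zero and identity covariance.
\end{corollary}

For comparison, the serial cold-start bound of \citet{kook2025} for isotropic targets is $\tilde O(d^{11/4})$. The point of Corollary \ref{cor:general} is its dependence on $K$, and we do not claim that $5/2$ is the best serial exponent.

\section{Scope of the results}

Optimality is proved only in the settings of Proposition \ref{prop:lower} and for $K\le\sqrt\tau$. We do not know whether the term $\sqrt\tau$ in \eqref{eq:rounds} is necessary. For smooth, well-conditioned targets it is not, if polynomially many workers and gradients are available \citep{anari2024,zhou2025}.

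Unlike MP-MCMC, Algorithm \ref{alg:main} is not an exactly $\pi$-invariant chain, although its error enters the cost only logarithmically. It requires the Lipschitz bound $G$, and the workers have to share the visible path. We have not optimised the constants or studied its numerical performance.

\appendix
\numberwithin{equation}{section}

\section{Overview of related methods}\label{sec:overview}

\paragraph{Parallel sampling.}
\citet{caprio2025} complement the negative results of \citet{pozza2025} with convergence guarantees for multiple-try Metropolis. Prefetching \citep{brockwell2006} gives a logarithmic gain for general Metropolis chains. \citet{sherlock2022} combine momentum with a subset of directional derivatives, which can be evaluated in parallel. For smooth targets with fixed condition number and polynomially many gradient queries per round, order $\log d$ rounds are sufficient and necessary \citep{anari2024,zhou2025,dogariu2026}. In non-smooth optimisation, \citet{duchi2012} obtain parallel gains from smoothing, averaging and acceleration, and our result can be read as a sampling counterpart of theirs.

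\paragraph{Origin of the tools.}
The augmentation \eqref{eq:smooth} is a form of the one behind the proximal sampler \citep{lee2021}. Sampling $\pi_y$ from subsampled function values, by comparison with an independent reference point, is due to \citet{gopi2022}. Algorithm \ref{alg:tilt} is the Poisson coin of exact diffusion simulation \citep{beskos2006}, in the clipped form used for high-accuracy sampling by \citet{chen2026a}. It was applied to kinetic Langevin dynamics with smooth potentials by \citet{chen2026b}. Treating the error of a force estimate as thermal noise goes back at least to \citet{chen2014}. To our knowledge, a related use of Gaussian noise to absorb the error of nested evaluations appears, for smooth targets and exact gradients, in \citet{openai2026}. Comparing a stored sequence with a virtual one that it follows with a delay is familiar from error feedback in optimisation \citep{stich2020}. The convergence rate of \eqref{eq:uld} in relative entropy is due to \citet{lu2026}, following the $L^2$ result of \citet{cao2023}.

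Our contribution is the representation \eqref{eq:hidden} and its use. It makes the force in each iteration a function of the past alone, and it keeps the hidden path within reach of a subcritical recursion. As a result, the $M$ calls in an iteration are conditionally independent and can be averaged.

\section{Proofs}\label{sec:proofs}

We use Gaussian concentration in the following form. If $h$ is $L$-Lipschitz and $Z$ is a standard Gaussian vector, then
\begin{equation}\label{eq:conc}
E\exp[s\{h(Z)-Eh(Z)\}]\le\exp(s^2L^2/2),\qquad s\in\R .
\end{equation}
In Sections \ref{sec:pf-prelim} and \ref{sec:pf-sim} we work under the assumptions of Theorem \ref{thm:sim}, with $c_0\le1/54$ small enough.

\subsection{The smoothed target and the hidden path}\label{sec:pf-prelim}

\begin{lemma}\label{lem:smooth}
The objects in \eqref{eq:smooth} have the following properties.
\begin{enumerate}
\item[(i)] If $Y\sim\nu$ and $X\mid Y\sim\pi_Y$, then $X\sim\pi$.
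\item[(ii)] The density of $\pi_y$ with respect to $N(y,\I_d)$ has $L^2$ norm at most $e^{\ell^2}$.
\item[(iii)] $F$ is smooth, $\nabla F(y)=\int\nabla f\,d\pi_y$, and $\|\nabla F\|\le\ell$. Each derivative of $F$ of order at least one is bounded. If $f$ is convex, so is $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the joint density proportional to $\exp\{-f(x)-\|x-y\|^2/2-\lambda\|y\|^2/2\}$. Its $y$-marginal is $\nu$, and its conditional law given $y$ is $\pi_y$. Its $x$-marginal is $N(0,(\lambda^{-1}+1)\I_d)$ reweighted by $e^{-f}$, which is $\pi$. This proves (i).

By Jensen's inequality, the density in (ii) is at most $\exp\{Ef(y+Z)-f(x)\}$. Now apply \eqref{eq:conc} with $s=-2$.

For (iii), let $H(y)=E\{e^{-f(y+Z)}\}$. Differentiating $e^{-f}$, which is locally Lipschitz, gives the formula for $\nabla F$. Differentiating the Gaussian density instead shows that each partial derivative of $H$, divided by $H$, is the expectation under $\pi_y$ of a fixed polynomial in $x-y$. By (ii) and the Cauchy--Schwarz inequality, these ratios are bounded uniformly in $y$. The derivatives of $F=-\log H$ are polynomials in these ratios, so they are bounded too. Convexity follows from Pr\'ekopa's theorem.
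\end{proof}

\begin{lemma}\label{lem:hidden}
The objects in Section \ref{sec:paths} have the following properties.
\begin{enumerate}
\item[(i)] The system \eqref{eq:split} has a unique solution. The function $\alpha_j$ vanishes outside $[0,j)$, and $\|\alpha_j\|_1\le6$ and $\|k_t\|_1\le27$ for all $j$ and $t$.
\item[(ii)] For every continuous path $\hat Y$, equation \eqref{eq:hidden} has a unique continuous solution $Y$. Its restriction to $[0,j]$, and hence $a_j$, is a measurable function of $\hat Y$ on $[0,j]$.
\item[(iii)] Suppose that in Algorithm \ref{alg:main} each $\bar\xi_j$ is replaced by a vector with law $N(a_j,\I_d/M)$ given the past. Then the hidden path is the position component of a solution of \eqref{eq:uld} started at $(\hat Y_0,\hat V_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) When $\lambda=\gamma=0$ we have $e^{-s\mathbf D}\mathbf e=(-s,1)^\top$. The matrix of \eqref{eq:split} then has columns $(-3/2,1)^\top$ and $(-5/2,1)^\top$, so it is invertible, and $|p_i|\le5/2$. By continuity, for $c_0$ small enough the system remains invertible and $|p_i|\le3$ on $[0,1]$. The claims on $\alpha_j$ follow from \eqref{eq:alpha}.

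Write $u=i+w$ with $i=\lfloor u\rfloor$. If $t\ge i+3$, then $k_t(u)$ equals $-(1,0)e^{(t-i)\mathbf D}$ applied to the left-hand side of \eqref{eq:split}, and so vanishes. Hence $k_t$ vanishes outside $(t-3,t)$.

The function $g$ solves $g''+\gamma g'+\lambda g=0$ with $g(0)=0$ and $g'(0)=1$. Thus $(g')^2+\lambda g^2$ is non-increasing, which gives $|g'(s)|\le1$ and $|g(s)|\le s$ for $s\ge0$. If $u<t<i+3$, only $s\ge i+1$ contributes to the integral in \eqref{eq:k}, so $|k_t(u)|\le3+3\int_0^2s\,ds=9$. Therefore $\|k_t\|_1\le27$.

(ii) The kernel $k_t(u)$ is bounded and continuous in $t$, and $\nabla F$ is Lipschitz by Lemma \ref{lem:smooth}. The claim follows from the usual successive approximations for Volterra equations and Gr\"onwall's inequality.

(iii) Write $\bar\xi_j=a_j+M^{-1/2}\zeta_j$, where $\zeta_j$ is standard Gaussian and independent of the past. Setting $B_0=0$ and $B_{j+s}=B_j+s\zeta_j+B^j_s$ defines a standard Brownian motion, independent of the initial state, and
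\begin{equation}\label{eq:dW}
dW_t=a_{\lfloor t\rfloor}\,dt+\sqrt{2\gamma}\,dB_t .
\end{equation}
Let $\Delta_t=Y_t-\hat Y_t$. Substituting \eqref{eq:k} in \eqref{eq:hidden} and using Fubini's theorem gives
\[
\Delta_t=-\int_0^tg(t-s)\{\nabla F(Y_s)+a_{\lfloor s\rfloor}\}\,ds .
\]
Hence $\Delta_0=\Delta'_0=0$, the derivative $\Delta'$ is absolutely continuous, and almost everywhere
\[
\Delta''_t+\gamma\Delta'_t+\lambda\Delta_t=-\nabla F(Y_t)-a_{\lfloor t\rfloor}.
\]
Add this equation to \eqref{eq:visible} and use \eqref{eq:dW}. The terms $a_{\lfloor t\rfloor}$ cancel, so $(Y,\hat V+\Delta')$ solves \eqref{eq:uld}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sim}}\label{sec:pf-sim}

\begin{lemma}\label{lem:tilt}
Suppose that the candidates in $\Tilt$ have law $q$, and let $\bar h(z)=E([A]\mid z)$. The output has law proportional to $e^{\bar h}q$. For any $h$ with $\int e^h\,dq<\infty$, its total variation distance from the law proportional to $e^hq$ is at most
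\[
2\int|h-\bar h|\,(e^h+2)\,dq .
\]
\end{lemma}

\begin{proof}
By the Poisson generating function, a candidate $z$ is accepted with probability
\[
\exp\Big[2\beta\Big\{\frac{\beta+\bar h(z)}{2\beta}-1\Big\}\Big]=e^{\bar h(z)-\beta}.
\]
This gives the first claim. The distance between the two normalised laws is at most $\int|e^h-e^{\bar h}|\,dq/\int e^{\bar h}\,dq$. To conclude, use $1/2\le e^{\bar h}\le2$ and $|e^h-e^{\bar h}|\le|h-\bar h|\max(e^h,e^{\bar h})$.
\end{proof}

By a \emph{step} we mean one trial of $\Tilt$ or one query.

\begin{lemma}\label{lem:cost}
The total number $S_{\mathrm{tot}}$ of steps in a call of $\Gauss$ or $\Point$, including all nested calls, satisfies $E\exp(cS_{\mathrm{tot}})\le C$. This holds for every visible path and every admissible argument.
\end{lemma}

\begin{proof}
Generate in advance the Poisson variables $J_1,J_2,\dots$ of each potential call. Let $S$ be the first index with $J_S=0$, and let $S'=J_1+\dots+J_S$. Trial $S$ is accepted if it is reached, so the call makes at most $S$ trials and at most $S'$ queries of its own. The variable $S$ is geometric, and both $S$ and $S'$ have a finite exponential moment. By Wald's identity,
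\begin{equation}\label{eq:means}
E(1+S)=1+e^{1/8}<2.14,\qquad E(S')=e^{1/8}/8<0.15 .
\end{equation}
A call of $\Gauss$ makes at most $S'$ direct calls of $\Point$. A call of $\Point$ makes at most $1+S$ direct calls of $\Gauss$.

Group each call of $\Gauss$ with its direct calls of $\Point$. The recursion is then contained in a Galton--Watson tree in which a node has $D$ children and accounts for at most $D'$ steps. Here $E(D)<0.15\times2.14<1/3$, and both $D$ and $D'$ have a finite exponential moment. Choose $\theta>0$ so small that $E(e^{\theta D})<e^\theta$ and $E(e^{2\theta D})<\infty$. Then choose $\theta'>0$ so small that $E(e^{\theta D+\theta'D'})\le e^\theta$.

Let $\Sigma_i$ be the sum of the values $D'$ over the first $i$ generations. Conditioning on the root shows by induction that $E(e^{\theta'\Sigma_i})\le e^\theta$. Letting $i\to\infty$ proves the claim for $\Gauss$. A call of $\Point$ consists of at most $1+S$ such trees and $S+S'$ further steps, so the claim follows for it after decreasing $c$.
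\end{proof}

\begin{lemma}\label{lem:accuracy}
Fix a continuous visible path on $[0,j]$, and let $Y$ be its hidden path. For every $\phi$ on $[0,j]$ with $\|\phi\|_1\le27$ and every $t\le j$, the outputs of $\Gauss(\phi)$ and $\Point(t)$ are within total variation distance $Ce^{-c/\ell^2}$ of $N(\int\phi(u)\nabla F(Y_u)\,du,\I_d)$ and $\pi_{Y_t}$, respectively.
\end{lemma}

\begin{proof}
Let $\delta_1$ and $\delta_2$ be the suprema of the two distances over $\phi$ and $t$. Let $\eps_1$ and $\eps_2$ be the same suprema when every direct sub-call is replaced by an exact draw from the law it aims at. Couple each direct sub-call optimally with its replacement. By \eqref{eq:means},
\[
\delta_1\le\eps_1+0.15\,\delta_2,\qquad \delta_2\le\eps_2+2.14\,\delta_1 ,
\]
where the second inequality uses $\|k_t\|_1\le27$. Since $0.15\times2.14<1/3$, we obtain $\delta_1+\delta_2\le C(\eps_1+\eps_2)$. It remains to bound $\eps_1$ and $\eps_2$.

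We will use the following consequence of the Chernoff bound. If $E(e^{sA})\le\exp\{(27\ell s)^2/2\}$ for all $s\in\R$, then
\begin{equation}\label{eq:clip}
\|A-[A]\|_{L^2}\le Ce^{-c/\ell^2}.
\end{equation}

\emph{Bound on $\eps_1$.} Let $\mu=\int\phi(u)\nabla F(Y_u)\,du$, so that $\|\mu\|\le27\ell\le1/2$. Apply Lemma \ref{lem:tilt} with $q=N(0,\I_d)$ and $h(z)=\mu^\top z$. The law proportional to $e^hq$ is $N(\mu,\I_d)$, and $\int e^{2h}\,dq\le2$. By the Cauchy--Schwarz inequality, it suffices to bound $\|h-\bar h\|_{L^2(q)}$.

The triple $(u,X,\omega)$ in \eqref{eq:score} is independent of $z$. Given this triple, $A$ is an odd, $27\ell$-Lipschitz function of $z$. Hence \eqref{eq:clip} holds by \eqref{eq:conc}.

Next we compare $E(A\mid z)$ with $h(z)$. Let $X\sim\pi_y$, with density $\rho$. For $w\in\R^d$, Lemma \ref{lem:smooth}(ii) gives
\[
\|\rho(\cdot-w)-\rho\|_1\le\|w^\top\nabla\rho\|_1=E\big|w^\top\{\nabla f(X)+X-y\}\big|\le(\ell+e^{\ell^2})\|w\|\le2\|w\| .
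\]
For fixed $z$ we have
\[
E\Big\{\frac{f(X+\eta z)-f(X-\eta z)}{2\eta}\Big\}=\frac12\int_{-1}^1E\{z^\top\nabla f(X+s\eta z)\}\,ds .
\]
By the previous display and Lemma \ref{lem:smooth}(iii), this differs from $z^\top\nabla F(y)$ by at most $2\ell\eta\|z\|^2$. Taking $y=Y_u$ and integrating against $\phi$, we obtain $|E(A\mid z)-h(z)|\le54\ell\eta\|z\|^2\le\eta\|z\|^2$. Therefore
\[
\|h-\bar h\|_{L^2(q)}\le2\eta d+\|A-[A]\|_{L^2}\le Ce^{-c/\ell^2}.
\]

\emph{Bound on $\eps_2$.} With exact sub-calls, \eqref{eq:hidden} shows that $X'$ and the candidates $z$ are independent with law $q=N(Y_t,\I_d)$. Given $X'$, apply Lemma \ref{lem:tilt} with $h(z)=f(X')-f(z)=E(A\mid X',z)$. The law proportional to $e^hq$ is $\pi_{Y_t}$, whatever the value of $X'$.

Given $\omega$, the score is a centred $\sqrt2\,\ell$-Lipschitz function of the Gaussian pair $(X',z)$, and the same is true of $h$. Hence \eqref{eq:clip} holds, and $E(e^{2h})\le e^{4\ell^2}$. Average the bound of Lemma \ref{lem:tilt} over $X'$ and apply the Cauchy--Schwarz inequality. This gives $\eps_2\le Ce^{-c/\ell^2}$.
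\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
Condition on the initial state and on the whole of $W$ up to time $j$. The $M$ calls in iteration $j$ are then independent. By Lemma \ref{lem:accuracy}, the conditional law of $\bar\xi_j$ is within $CMe^{-c/\ell^2}$ of $N(a_j,\I_d/M)$. In the same way, the conditional law of the final call is within $Ce^{-c/\ell^2}$ of $\pi_{Y_T}$. Coupling these draws one after the other with exact ones, and applying Lemma \ref{lem:hidden}(iii), proves (i).

In each iteration at most $M$ workers are active, and each runs at most $\lceil M/K\rceil$ calls. By Lemma \ref{lem:cost} and the Chernoff bound, a given worker makes more than $C(M/K+v)$ steps with probability at most $e^{-v}$. The same bound holds for the final call. A union bound proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We use the following special case of the main theorem of \citet{lu2026}. That theorem treats convex potentials under a logarithmic Sobolev inequality, which here holds with constant $\lambda$ by the Bakry--\'Emery criterion.

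\begin{theorem}[\citealp{lu2026}]\label{thm:lu}
Let $\Psi:\R^d\to\R$ be smooth and $\lambda$-strongly convex, with each derivative of order at least two bounded. Let $\sqrt\lambda/4\le\gamma\le\sqrt\lambda/2$. Let $\mu_t$ be the law at time $t$ of the solution of
\[
dY_t=V_t\,dt,\qquad dV_t=-\{\nabla\Psi(Y_t)+\gamma V_t\}\,dt+\sqrt{2\gamma}\,dB_t,
\]
and let $\mu_\infty\propto\exp\{-\Psi(y)-\|v\|^2/2\}$. Then, with universal constants,
\[
\KL(\mu_t\,\|\,\mu_\infty)\le Ce^{-c\sqrt\lambda\,t}\,\KL(\mu_0\,\|\,\mu_\infty),\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Rescale as in Section \ref{sec:smooth}, and choose
\[
\ell=c_1\Lambda^{-1/2},\qquad M=\lceil\lambda^{-1/2}\rceil,\qquad T=\lceil C_1\Lambda\lambda^{-1/2}\rceil,
\]
with universal constants $C_1$ and $c_1$ to be fixed in this order. For small $c_1$ we have $\ell^2/\tau\le\lambda\le2\ell^2/\tau$. The assumptions of Theorem \ref{thm:sim} then hold, and $\sqrt\lambda/4\le\gamma\le\sqrt\lambda/2$.

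By Lemma \ref{lem:smooth}(iii), Theorem \ref{thm:lu} applies to $\Psi=F+\lambda\|\cdot\|^2/2$. Since $F$ is $\ell$-Lipschitz and $Y_0\sim N(0,\lambda^{-1}\I_d)$, inequality \eqref{eq:conc} gives
\[
\KL(\mu_0\,\|\,\mu_\infty)=E\{F(Y_0)\}+\log E\{e^{-F(Y_0)}\}\le\frac{\ell^2}{2\lambda}\le\frac\tau2 .
\]
By Pinsker's inequality, for $C_1$ large enough the law of $Y_T$ is within $\eps/3$ of $\nu$. By Lemma \ref{lem:smooth}(i), the variable $X$ of Theorem \ref{thm:sim} is then within $\eps/3$ of $\pi$.

We have $M\le Cc_1^{-1}\sqrt{\tau\Lambda}$ and $T\le Cc_1^{-1}\sqrt\tau\,\Lambda^{3/2}$. The error in Theorem \ref{thm:sim}(i) is therefore at most $Cc_1^{-2}\tau\Lambda^2\exp(-c\Lambda/c_1^2)$. Since $\tau\Lambda^2/\eps\le e^{3\Lambda}$, this is at most $\eps/3$ for $c_1$ small enough.

Finally, take $v=C\Lambda$ in Theorem \ref{thm:sim}(ii), so that the exceptional probability is at most $\eps/3$. If a worker exceeds its allowance of $C(M/K+v)$ steps in some iteration or in the final call, stop and return the origin. The total error is at most $\eps$. The number of rounds is at most $CT(M/K+\Lambda)$, which gives \eqref{eq:rounds}.
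\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
By scaling, take $m=1$. For (i) and (iii), let $n=\lfloor\tau/32\rfloor$, draw $\theta\sim N(0,16\I_n)$, and put $f(x)=\theta^\top x_{1:n}$. As $n\to\infty$, with probability tending to one we have $\|\theta\|^2\le32n$, and then Assumption \ref{ass:lip} holds. Under $\pi$, the vector $x_{1:n}+\theta$ is standard Gaussian. For large $\tau$, the output $X$ of the algorithm must therefore satisfy
\begin{equation}\label{eq:success}
\Pr(\|X_{1:n}+\theta\|^2\le2n)\ge1/2 .
\end{equation}

(i) Suppose that at most $n/4$ queries are made. They reveal at most $n/2$ linear functionals of $\theta$. Given these and the randomness of the algorithm, $\theta$ is Gaussian, with covariance $16$ times a projection of rank at least $n/2$. By Anderson's inequality, the probability in \eqref{eq:success} is at most $\Pr(16\chi^2_{\lceil n/2\rceil}\le2n)$, which tends to zero. Thus more than $n/4$ queries, and more than $n/(4K)$ rounds, are needed.

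(iii) Write the candidates as a function of the current state and of independent noise. Given the initial state and all this noise, the state after $t$ iterations belongs to a set of at most $(K+1)^t$ points, which does not depend on $\theta$. Each of them satisfies the inequality in \eqref{eq:success} with probability at most $\Pr(\chi^2_n\le n/8)\le e^{-n/2}$. Hence $(K+1)^te^{-n/2}\ge1/2$.

(ii) Let $f_\omega(x)=G\omega x_1$, where $\omega\in\{-1,1\}$ has mean either $1/G$ or $-1/G$. The first marginal of $\pi$ is $N(-1,1)$ or $N(1,1)$, and these laws are at distance more than $0.6$. The two output laws are then at distance at least $0.4$. Each query reveals at most one draw of $\omega$, and the relative entropy between the two laws of $\omega$ is at most $C/G^2$. By Pinsker's inequality, at least $cG^2$ queries are needed.
\end{proof}

\subsection{Proof of Corollary \ref{cor:constrained}}

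Subtract $f(0)$ from $f$. Then $f(0)=0$, $f\ge-10d$ everywhere, and $f\le10d$ on the ball of radius $r$. Define
\[
\psi_x(s)=sf(x/s)+22d(s-1),\qquad \tilde f(x)=\inf_{s\ge1}\psi_x(s).
\]

\begin{lemma}\label{lem:extension}
The function $\tilde f$ is convex and $(32d/r)$-Lipschitz. It satisfies $\tilde f\le f$ and
\begin{equation}\label{eq:mass}
\int e^{-\tilde f(x)-m\|x\|^2/2}\,dx\le2\int e^{-f(x)-m\|x\|^2/2}\,dx .
\end{equation}
For $\delta\in(0,1)$, a value $\hat f(x)$ with $\tilde f(x)\le\hat f(x)\le\min\{f(x),\tilde f(x)+\delta\}$ can be computed with $C\log\{ed(1+\|x\|/r)/\delta\}$ evaluations of $f$.
\end{lemma}

\begin{proof}
The map $(x,s)\mapsto\psi_x(s)$ is jointly convex, so $\tilde f$ is convex. Taking $s=1$ gives $\tilde f\le f$. We also have
\begin{equation}\label{eq:psi}
\psi_x(s)\ge12ds-22d,\qquad \tilde f(x)\le10d+32d\|x\|/r,
\end{equation}
where the second bound comes from $s=\max(1,\|x\|/r)$. So $\tilde f$ is finite, and a finite convex function with this growth is $(32d/r)$-Lipschitz.

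Since $f$ is convex and $f(0)=0$, the function $s\mapsto sf(x/s)$ is non-increasing. Thus
\begin{equation}\label{eq:onesided}
\psi_x(s')\le\psi_x(s)+22d(s'-s),\qquad s'\ge s\ge1 ,
\end{equation}
which implies $e^{-\tilde f(x)}\le22d\int_1^\infty e^{-\psi_x(s)}\,ds$. Substitute $x=sz$, and use $s^d\le e^{d(s-1)}$ and $sf\ge f-10d(s-1)$. This gives
\[
\int e^{-\psi_x(s)-m\|x\|^2/2}\,dx\le e^{-11d(s-1)}\int e^{-f(z)-m\|z\|^2/2}\,dz .
\]
Integrating over $s\ge1$ proves \eqref{eq:mass}.

By \eqref{eq:psi}, the infimum defining $\tilde f(x)$ can be restricted to $s\le3(1+\|x\|/r)$. Let $\hat f(x)$ be the minimum of $\psi_x$ over a grid of mesh $\delta/(22d)$ that starts at $1$ and covers this range. The required bounds on $\hat f$ follow from \eqref{eq:onesided}. The grid values form a convex sequence that can be infinite only on an initial segment, so the minimum is found by bisection.
\end{proof}

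\begin{proof}[Proof of Corollary \ref{cor:constrained}]
Let $\tilde\pi$ be the target \eqref{eq:target} with $\tilde f$ in place of $f$, and let $\eps'=c\eps^2$ with $c$ small. Below, ``polynomial'' means bounded by a universal polynomial in $d\tau/\eps$. With exact values of $\tilde f$, Theorem \ref{thm:main} samples $\tilde\pi$ with error $\eps'$ in $\tilde O(\tau/K+\sqrt\tau)$ rounds, using a polynomial number $Q$ of steps.

Now run the algorithm with $\hat f$ in place of $\tilde f$. Function values enter only through the acceptance probabilities in $\Tilt$, and each query changes one of these by at most $C\delta/\eta$. The two runs can therefore be coupled to agree with probability at least $1-CQ\delta/\eta$. This exceeds $1-\eps'$ for some $\delta\le\eps'$ with $1/\delta$ polynomial.

The cost of computing $\hat f(x)$ depends on $\|x\|$, so we bound the query points. Every output of $\Gauss$ is one of at most $Q$ standard Gaussian candidates. With probability at least $1-\eps'$, all these candidates, the initial state and the $T$ bridges have polynomial norm in the rescaled units. The bounds on $g$ in the proof of Lemma \ref{lem:hidden}, and the same energy argument for the initial position, give $\|\hat Y_t\|\le\|\hat Y_0\|+T\|\hat V_0\|+T\sup_{s\le T}\|W_s\|$. So all query points have polynomial norm in these units. The unit of length is at most $r$, hence $\|x\|/r$ is polynomial at every query point $x$. We stop the run if this bound fails. By Lemma \ref{lem:extension}, each round then costs $C\log(ed\tau/\eps)$ rounds of evaluations of $f$.

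Finally, produce $\lceil C\log(e/\eps)\rceil$ independent outputs, accept each with probability $e^{\hat f-f}$, and return the first accepted one, or the origin if there is none. With exact draws from $\tilde\pi$ and $\tilde f$ in place of $\hat f$, an accepted point has law $\pi$. By \eqref{eq:mass}, each such draw is accepted with probability at least $1/2$. The total error is thus at most $\eps/2+C\eps'\log(e/\eps)\le\eps$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:general}}

\begin{proof}
By \citet{klartag2023}, a log-concave law with covariance at most $\sigma^2\I_d$ has Poincar\'e constant at most $\sigma_P^2=C\sigma^2\log(ed)$. Let $\varrho=E_\pi\|X\|\le R$. A Poincar\'e inequality implies exponential concentration of Lipschitz functions \citep{gromov1983}, so
\begin{equation}\label{eq:shell}
\pi\big(\big|\|x\|-\varrho\big|>s\big)\le Ce^{-cs/\sigma_P},\qquad s\ge0 .
\end{equation}
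Let $\eps'=(c\eps)^4$ and $t=C\sigma_P\log(e/\eps')$. For $C$ large, the shell $\mathcal S=\{x:|\|x\|-\varrho|\le t\}$ has $\pi(\mathcal S)\ge1-\eps'$. Put $m=1/\{4t(R+t)\}$. On $\mathcal S$, the values of $\|x\|^2$ lie in an interval of length at most $1/m$ that contains $\varrho^2$. Since $\sigma\le R$, we have $1/m\le CR\sigma\log^3(ed/\eps)$. Corollary \ref{cor:constrained} therefore samples $\pi^{(m)}\propto e^{-m\|x\|^2/2}\pi$ with error $\eps'$ in $\tilde O(\tau/K+\sqrt\tau)$ rounds.

The density of $\pi^{(m)}$ with respect to $\pi$ is proportional to $h(x)=\exp\{m(\varrho^2-\|x\|^2)/2\}$. We have $h\ge e^{-1/2}$ on $\mathcal S$, and $h(x)\le\exp\{(\varrho-\|x\|)_+/(4t)\}$ everywhere. By \eqref{eq:shell}, $\int h^2\,d\pi\le C$. The Cauchy--Schwarz inequality then gives $\pi^{(m)}(\mathcal S^c)\le C\sqrt{\eps'}$.

Draw $X_0,\dots,X_n$ independently with the sampler for $\pi^{(m)}$, where $n=\lceil C\log(e/\eps)\rceil$. For $i\ge1$, accept $X_i$ with probability
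\[
\min\big[1,\exp\{m(\|X_i\|^2-\|X_0\|^2)/2-1/2\}\big],
\]
and return the first accepted point, or the origin if there is none. At a cost of $Cn\sqrt{\eps'}$ in total variation, we may assume that all the draws come from $\pi^{(m)}$ conditioned on $\mathcal S$. The exponential then lies in $[e^{-1},1]$, and an accepted point has law $\pi$ conditioned on $\mathcal S$. The total error is at most $Cn\sqrt{\eps'}+(1-e^{-1})^n+\eps'\le\eps$.

For the last claim, take $R=\sqrt d$ and $\sigma=1$. We check Assumption \ref{ass:ball} with $r=1/4$. Every log-concave density satisfies $E_\pi\{f(X)\}\le\inf f+d$ \citep{bobkov2011}. By Markov's inequality, the closed convex set $\{f\le\inf f+10d\}$ has mass at least $9/10$. If it missed a point of norm at most $1/4$, it would be disjoint from a half-space $\{w^\top x\ge1/4\}$ with $\|w\|=1$. But $w^\top X$ is log-concave with mean zero and variance one. Its density is therefore at most one, and $\Pr(w^\top X\ge0)\ge1/e$ \citep[Section 5]{lovasz2007}. The half-space would have mass at least $1/e-1/4>1/10$, a contradiction.
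\end{proof}

\end{document}
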